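# Asymptotically Optimal Cost–Cardinality Trade-off for the Hard Capacitated k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** approximation algorithm, k-median problem, hard capacities, local search, locality gap

**Abstract.** We ask how many facilities a polynomial time algorithm must open to come within a factor $1+\alpha$ of the optimal cost of metric hard capacitated $k$-median with unit demands. We show that $(\ln(2/\alpha)+O(\alpha^{1/5}))k$ facilities suffice, for arbitrary capacities and with no capacity violation. Unless P = NP, the factor $\ln(2/\alpha)$ cannot be reduced even without capacities. Hence the best cardinality violation is determined up to an additive term that vanishes as $\alpha\to0$. The algorithm is a local search on an auxiliary objective, followed by a repair step and greedy additions.

We also determine what ordinary swaps achieve. For uniform capacities and $\beta k$ facilities, with $\beta>1$ rational, the locality gap is exactly $1+2/(\beta-1)$ for every fixed swap size. Thus single swaps give a constant factor with $(1+\epsilon)k$ facilities for every fixed $\epsilon>0$, which answers a question of Grover, Gupta and Pancholi.

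## 1 Introduction

In the hard capacitated $k$-median problem (CkM), at most $k$ facilities are opened, each at most once. Clients are assigned to them within their capacities so as to minimize the total distance. An *$(a,b)$-approximation* is a polynomial time algorithm that respects all capacities, opens at most $bk$ facilities, and pays at most $a$ times the optimum for $k$ facilities.

For uniform capacities, Korupolu *et al.* [19] obtained a $(1+\alpha,\,5+5/\alpha)$-approximation, and Grover, Gupta and Pancholi [15] obtained a $(5+\epsilon,3)$-approximation. Both use local search, and neither dominates the other. The authors of [15] asked whether local search can work with $(1+\epsilon)k$ facilities, and whether it can handle non-uniform capacities. We study the best possible trade-off between $a$ and $b$, both for general algorithms and for swaps.

**No capacities:** Reductions from coverage problems show that $\beta k$ facilities cannot give a factor below $1+2e^{-\beta}$ [10, 11, 16, 18]. Byrka and Aardal [3] matched this curve for uncapacitated facility location when $\beta\ge1.678$. A recent preprint [23] gives the factor $1+2/e+\epsilon$ for uncapacitated $k$-median.

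**Cardinality violation:** With $(1+\epsilon)k$ facilities, Li gave constant factors for uniform capacities [20] and for non-uniform soft capacities [21]. Dai and Li [8] gave the factor $O(\epsilon^{-5})$ for non-uniform hard capacities. Cheng, Mo and Ding [5] gave $7+2\ln(1/\epsilon)$ for uniform hard capacities. They also showed that $O(k\log(2/\alpha))$ facilities give the factor $1+\alpha$, by adding facilities greedily to a starting solution. Starting from the $(7+\epsilon,2)$-approximation of Aardal *et al.* [1], this method has cardinality violation about $2+\ln(6/\alpha)$. That is roughly $3.1$ above the lower bound, for every $\alpha$.

**Capacity violation:** Constant factors are also known with $k$ facilities and capacities enlarged by a factor $1+\epsilon$ [8, 9]. We never enlarge capacities.

**Local search:** Arya *et al.* [2] analysed swaps without capacities, where larger swaps lower the gap from 5 towards 3. Gupta and Pancholi [17] improved the result of [15] to $(3+\epsilon,8/3)$. Friggstad and Wu [12] analysed multiple swaps for capacitated facility location with uniform opening costs.

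Our main result closes the additive gap in the limit.

**Theorem 1.** *For every fixed $\alpha\in(0,1]$ there is a deterministic $(1+\alpha,\ \ln(2/\alpha)+O(\alpha^{1/5}))$-approximation for CkM with arbitrary hard capacities and unit demands. The constant in the $O(\cdot)$ is absolute.*

Together with the known hardness (Section 3.4), this shows that if P ≠ NP, the best factor attainable with $\beta k$ facilities is
$$1+(2+o(1))\,e^{-\beta}\qquad(\beta\to\infty),$$
with or without hard capacities. The hidden constant is large, so Theorem 1 improves on earlier bounds only for small $\alpha$.

The next two results show that ordinary swaps follow a different curve.

**Theorem 2.** *Let capacities be uniform and let $m\ge k$. A set of $m$ facilities that no single swap improves costs at most $1+2k/(m-k+1)$ times the optimum. For all fixed $\epsilon,\eta>0$, single swaps give a $(1+2/\epsilon+\eta,\ 1+\epsilon)$-approximation.*

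**Theorem 3.** *Fix a swap size $p\ge1$ and a rational $\beta\ge1$. For uniform capacities, the locality gap of $p$-swaps with $\beta k$ facilities is exactly $1+2/(\beta-1)$ if $\beta>1$, and is unbounded if $\beta=1$. For non-uniform capacities it is unbounded whenever $\beta\le2$.*

In particular, the algorithm of [15] has locality gap 2 rather than 5. Theorem 2 follows quickly from a projection lemma of Li [20], which [5] used for greedy deletion. Most of the work is in Theorems 1 and 3.

**High Level Idea:** Greedy additions reduce the excess cost at the optimal rate. The loss in earlier algorithms comes from the facilities spent on a feasible start. We start with no facility open, and let clients use closed facilities for a surcharge. The surcharges are low enough that the empty set has value about three times the optimum. They are also high enough to pay for moving every client to an open facility at the end.

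As in [15], we separate *light* facilities, which can accept the moved clients, from *heavy* ones, which cannot. During the search, a heavy facility is charged almost the price of one more facility. An extreme point argument shows that one more facility per heavy facility is essentially enough.

Several tools are borrowed. The surcharge is a capacitated form of the radius of Mettu and Plaxton [22]. The path decomposition follows [19], and the logarithmic bound is the usual analysis of greedy augmentation [4, 16]. Extreme points were used for CkM in [1], and auxiliary objectives for $k$-median local search in [7].

## 2 Notation and preliminaries

### 2.1 Capacitated k-median problem

We are given facilities $\mathcal F$, clients $\mathcal C$ of unit demand, a metric $c$ on $\mathcal F\cup\mathcal C$, and integer capacities $u_i\ge1$. Points may be co-located.

An *assignment* is a vector $x\ge0$ with $\sum_i x_{ij}=1$ for each client $j$, whose *loads* $\ell_i=\sum_jx_{ij}$ satisfy $\ell_i\le u_i$. We write $c\cdot x=\sum_{i,j}c(i,j)x_{ij}$. For $\mathcal S\subseteq\mathcal F$, let $cost(\mathcal S)$ be the minimum of $c\cdot x$ over assignments that use only $\mathcal S$. We call $\mathcal S$ *feasible* if such an assignment exists. By flow integrality, the minimum is attained by an integral assignment.

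Fix an optimal solution $\mathcal O$ with $|\mathcal O|\le k$. Let $x^*$ be its integral assignment, $n_i$ its loads, and $\mathrm{OPT}$ its cost.

On feasible sets, $cost$ is non-increasing and supermodular (see [6]). That is, the saving from adding a facility can only shrink as the set grows. Hence, for feasible $\mathcal S,\mathcal X$ and feasible $\mathcal V'\subseteq\mathcal V$,
$$\sum_{i\in\mathcal X\setminus\mathcal S}\big(cost(\mathcal S)-cost(\mathcal S+i)\big)\ \ge\ cost(\mathcal S)-cost(\mathcal X),\tag{1}$$
$$\sum_{s\in\mathcal V\setminus\mathcal V'}\big(cost(\mathcal V-s)-cost(\mathcal V)\big)\ \le\ cost(\mathcal V')-cost(\mathcal V).\tag{2}$$

### 2.2 Local search paradigm

A *$p$-swap* closes at most $p$ facilities, opens equally many, and reassigns all clients optimally. The *locality gap* with $\beta k$ facilities is the supremum of $cost(\mathcal S)/\mathrm{OPT}$ over all instances and all feasible sets $\mathcal S$ of size $\beta k$ that no $p$-swap improves.

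The search in Section 3 is different. Its only operation is to add a facility, and it measures progress by an auxiliary objective.

## 3 $(1+\alpha,\ \ln(2/\alpha)+o(1))$ algorithm

The algorithm has two parameters: $\lambda>0$, and $\delta$ such that $1/\delta\ge10$ is an integer. Put $T=\lambda/\delta^3$.

We may assume that every $\delta u_i$ is an integer. To arrange this, replace each client by $1/\delta$ co-located copies, multiply the capacities by $1/\delta$, and multiply the distances by $\delta$. No value $cost(\mathcal S)$ changes.

The *radius* of facility $i$ is
$$\rho_i=\min\Big\{\frac{T+\sum_{j\in A}c(i,j)}{|A|}\ :\ A\subseteq\mathcal C,\ 1\le|A|\le u_i\Big\}.$$
Let $A_i$ attain the minimum; it can be found by sorting the clients. For $j\in A_i$ define the *weight* $w_{ij}=\rho_i-c(i,j)$, and write $w_i(A)=\sum_{j\in A}w_{ij}$. Then
$$0\le w_{ij}\le\rho_i,\qquad w_i(A_i)=T,\qquad u_i\rho_i\ge T.\tag{3}$$
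Indeed, deleting a client of negative weight from $A_i$ would give a smaller ratio.

Let $\pi_i=(2+\delta)\rho_i$. Given a set $\mathcal S$ of open facilities, facility $i$ with load $\ell$ is charged
$$h_i(\ell)=\begin{cases}\pi_i\,\ell& i\notin\mathcal S\quad\text{(the surcharge)},\\[2pt] \lambda\cdot\dfrac{\max\{0,\ \ell-(1-\delta)u_i\}}{\delta u_i}& i\in\mathcal S\quad\text{(the fee)}.\end{cases}$$
The fee is zero up to load $(1-\delta)u_i$ and never exceeds $\lambda$. Define
$$\Phi(\mathcal S)=\min_x\Big(c\cdot x+\sum_{i\in\mathcal F}h_i(\ell_i)\Big),$$
where $x$ ranges over all assignments to $\mathcal F$. Each $h_i$ is convex and piecewise linear with integral breakpoints. So a minimum cost flow computes $\Phi(\mathcal S)$ together with an integral minimizer. The *gain* of $i\notin\mathcal S$ is $\Phi(\mathcal S)-\Phi(\mathcal S+i)$.

The algorithm has three steps.

1. **Search.** Start from $\emptyset$. While some gain exceeds $\lambda$, add a facility of largest gain. Call the result $\mathcal G$.
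2. **Repair.** Extend $\mathcal G$ to a feasible set $\mathcal R$, as described in Section 3.2.
3. **Augment.** Until the budget is reached, add the facility that lowers $cost$ the most.

### 3.1 Analysis of the search

Put $W=(2+\delta)(\mathrm{OPT}+kT)$ and $K=k/(1-2\delta)$.

**Lemma 1.** $\Phi(\emptyset)\le \mathrm{OPT}+W$.

*Proof.* For $o\in\mathcal O$, the definition of $\rho_o$ gives $n_o\rho_o\le T+\sum_jc(o,j)x^*_{oj}$. So the assignment $x^*$ pays surcharges of at most $W$. □

**Lemma 2.** *If $t\ge\lambda$ and every gain at $\mathcal S$ is at most $t$, then $\Phi(\mathcal S)\le \mathrm{OPT}+Kt$.*

*Proof.* Let $x$ attain $\Phi(\mathcal S)$, with loads $\ell_i$. Decompose $x^*-x$ into alternating cycles and alternating paths. Each path moves load from a facility with $\ell_i>n_i$ to a facility $o\in\mathcal O$ with $\ell_o<n_o$.

Let $Z$ be the sum of the cycles. Let $P_o$ be the sum of the paths ending at $o$, with $P_o=0$ if $\ell_o\ge n_o$. Then $x+Z$ is an assignment, and so is $x+\theta P_o$ for $0\le\theta\le1$. Since $x+Z$ has the same loads as $x$, we have $c\cdot Z\ge0$.

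If $\ell_i>n_i$, put $g_i=(h_i(\ell_i)-h_i(n_i))/(\ell_i-n_i)$. By convexity, removing $r\le\ell_i-n_i$ units from $i$ lowers its charge by at least $g_ir$. Let $r_{io}$ be the amount that $P_o$ removes from $i$, and define
$$E_o=\sum_ig_ir_{io}-c\cdot P_o,\qquad X_o=E_o+h_o(\min\{\ell_o,n_o\}).$$
Passing from $x$ to $x+\theta P_o$ lowers the objective by at least $\theta E_o$, apart from the charge of $o$ itself. Moreover,
$$\Phi(\mathcal S)=\mathrm{OPT}-c\cdot Z+\sum_{o\in\mathcal O}X_o .$$
It therefore suffices to show that $X_o\le t/(1-2\delta)$ for each $o\in\mathcal O$.

*Case 1: $o\in\mathcal S$.* The assignment $x+P_o$ is no better than $x$, so $E_o\le h_o(n_o)-h_o(\min\{\ell_o,n_o\})$. Hence $X_o\le h_o(n_o)\le\lambda\le t$.

In the other cases, opening $o$ and using $x+\theta P_o$ shows that
$$t\ \ge\ \theta E_o+\pi_o\ell_o-(\text{the new fee of }o).\tag{4}$$

*Case 2: $o\notin\mathcal S$ and $\ell_o\le u_o/2$.* Take $\theta=1-2\delta$. The new load of $o$ is at most $u_o-2\delta(u_o-\ell_o)\le(1-\delta)u_o$, so there is no fee. Thus $t\ge(1-2\delta)X_o$.

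*Case 3: $o\notin\mathcal S$ and $\ell_o>u_o/2$.* With $\theta=0$, (3) and (4) give $t\ge T-\lambda\ge\lambda/\delta$. With $\theta=1$, (4) gives $X_o\le t+\lambda\le(1+\delta)t$. □

**Lemma 3.** $\ \Phi(\mathcal G)+\lambda|\mathcal G|\le \mathrm{OPT}+K\lambda\big(1+\ln\frac{W}{K\lambda}\big)$.

*Proof.* Let $\Psi(y)=y$ for $y\le K\lambda$, and $\Psi(y)=K\lambda(1+\ln\frac y{K\lambda})$ otherwise. This function is increasing and concave.

Consider a step of gain $t>\lambda$ from a set $\mathcal S$, and let $y=\Phi(\mathcal S)-\mathrm{OPT}$. Lemma 2 gives $y\le Kt$. Therefore
$$\Psi(y)-\Psi(y-t)\ \ge\ t\,\Psi'(y)\ \ge\ t\,\Psi'(Kt)\ =\ \lambda .$$
Initially $y\le W$, and $W>K\lambda$. At the end $y\le K\lambda$ by Lemma 2, so $\Psi(y)=y$. Summing over the steps proves the lemma. □

### 3.2 The repair

Fix an integral assignment attaining $\Phi(\mathcal G)$, with loads $\ell_i$. Let $\sigma(j)$ be the facility serving $j$, and put $S_j=c(\sigma(j),j)$. Put $p_j=S_j$ if $\sigma(j)\in\mathcal G$, and $p_j=S_j+\pi_{\sigma(j)}$ otherwise.

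Call a facility $i\notin\mathcal G$ *active* if $\ell_i>0$. For active $i$, let $N_i=\{j\in A_i:\ p_j\le\rho_i\}$. The following claims use that every gain at $\mathcal G$ is at most $\lambda$.

**Claim 1.** *Every $i\notin\mathcal G$ has $\ell_i\le\delta^3u_i$.*

*Proof.* Opening $i$ without moving any client gains at least $\pi_i\ell_i-\lambda$. So $\ell_i\le2\lambda/\pi_i\le\lambda/\rho_i\le\delta^3u_i$, by (3). □

**Claim 2.** *If $i$ is active, then $\sigma(j)\in\mathcal G$ for all $j\in N_i$, and $w_i(N_i)\ge3T/4$.*

*Proof.* Suppose that $j\in N_i$ and $i'=\sigma(j)\notin\mathcal G$. Then
$$c(i,i')+\pi_{i'}\le c(i,j)+p_j\le2\rho_i<\pi_i .$$
So $i'\neq i$, and $i'$ has room by Claim 1. Moving a little load from $i$ to $i'$ would lower the objective, a contradiction.

Now open $i$, and move to it half of each client of $A_i\setminus N_i$ that is not there already. Its load is at most $(\delta^3+1/2)u_i$, so it pays no fee. No other fee rises. Each $j\in A_i\setminus N_i$ saves at least $(p_j-c(i,j))/2\ge w_{ij}/2$. Hence $w_i(A_i\setminus N_i)\le2\lambda\le T/4$. □

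**Claim 3.** *For a client $j$, let $I_j$ be the set of active facilities $i$ with $j\in A_i$. Then $\sum_{i\in I_j}\ell_iw_{ij}\le\lambda$.*

*Proof.* Assume $I_j\ne\emptyset$, and open a facility $i_0\in I_j$ of least radius. Moving one unit of load from $i\in I_j$ to $i_0$ saves at least
$$\pi_i-c(i,j)-c(i_0,j)\ \ge\ w_{ij}+\delta\rho_i .$$
The same bound holds for the load already at $i_0$.

Suppose that the total load of $I_j$ is at least $u_{i_0}/2$. By Claim 1 we can fill $i_0$ to exactly $u_{i_0}/2$, which incurs no fee. This saves at least $\delta\rho_{i_0}u_{i_0}/2\ge\delta T/2>\lambda$, which is impossible.

So the entire load of $I_j$ can be moved to $i_0$ without a fee. The saving is at least $\sum_{i\in I_j}\ell_iw_{ij}$ and at most $\lambda$. □

Put $\kappa=4\delta^3$ and $\lambda'=(1-\delta)\lambda$. Call $s\in\mathcal G$ *heavy* if $\ell_s>(1-\kappa)u_s$, and *light* otherwise. A heavy facility pays a fee of at least $(1-4\delta^2)\lambda\ge\lambda'$.

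**Lemma 4.** *In polynomial time one can find a feasible $\mathcal R\supseteq\mathcal G$ with*
$$cost(\mathcal R)+\lambda'|\mathcal R\setminus\mathcal G|\ \le\ (1+64\delta^5)\,\Phi(\mathcal G).$$

*Proof.* We move all load of the active facilities into $\mathcal G$. We then relieve the heavy facilities using certain active facilities, called *sponsors*. Finally we concentrate the relief on few sponsors.

**Choosing sponsors.** Say that $j\in N_i$ is *near for $i$* if $S_j\le\delta\rho_i/4$, and *far for $i$* otherwise. We give each active $i$ a set $M_i\subseteq N_i$ with $w_i(M_i)\ge T/4$.

If the near clients of $i$ have weight at least $T/4$, they form $M_i$, and $i$ is a *near sponsor*.

Every other active facility is called *far*. By Claim 2, its far clients have weight at least $T/2$. Scan the far facilities by non-decreasing radius, starting with all clients unclaimed. At the turn of $i$:

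- If the unclaimed clients that are far for $i$ have $w_i$-weight at least $T/4$, then $i$ claims them and becomes a *far sponsor*.
- In either case, let $M_i$ consist of the clients that are far for $i$ and are now claimed.

Then $w_i(M_i)\ge T/4$. If $j\in M_i$ was claimed by $b$, then
$$c(b,j)\le\rho_b\le\rho_i.\tag{5}$$

A client $j$ claimed by $b$ has $S_j>\delta\rho_b/4\ge\delta w_{bj}/4$. So the values $S_j$ of the clients claimed by one far sponsor sum to at least $\delta T/16$. The claimed sets are disjoint, so the number $q$ of far sponsors satisfies
$$q\le\frac{16\,\Phi(\mathcal G)}{\delta T},\qquad\text{and hence}\qquad \lambda\kappa q\le64\delta^5\,\Phi(\mathcal G).\tag{6}$$

**Moving load into $\mathcal G$.** For active $i$ and $j\in M_i$, put $z_{ij}=\ell_iw_{ij}/w_i(M_i)$. Move $z_{ij}$ units of load from $i$ to $\sigma(j)\in\mathcal G$, and call these units *guests*. The distance paid rises by at most $c(i,j)+S_j$ per unit.

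All active facilities are now empty. By Claim 3, every client $j$ has
$$\sum_iz_{ij}\le4\lambda/T=\kappa.\tag{7}$$
So each $s\in\mathcal G$ receives at most $\kappa\ell_s$ guest units, and no light facility is overloaded.

**Relieving heavy facilities.** For every pair $(i,j)$ with $j\in M_i$ and $\sigma(j)$ heavy, define a *relief* that removes $z_{ij}$ units from $\sigma(j)$.

- If $i$ is far, the relief moves a fraction $z_{ij}$ of client $j$ itself to the sponsor $b$ that claimed $j$. It belongs to $b$, and its price per unit is $c(b,j)-S_j$.
- If $i$ is a near sponsor, the relief moves any $z_{ij}$ guest units from $\sigma(j)$ to $i$. It belongs to $i$, and its price per unit is $c(i,j)+S_j$.

In both cases the price bounds the change in distance. Per unit, the move and the relief of a pair $(i,j)$ together cost at most:

- $c(i,j)+S_j\le2\rho_i$, if $\sigma(j)$ is light;
- $c(i,j)+c(b,j)\le2\rho_i$, by (5), if $\sigma(j)$ is heavy and $i$ is far;
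- $2(c(i,j)+S_j)\le(2+\delta/2)\rho_i$, if $\sigma(j)$ is heavy and $i$ is a near sponsor.

So all moves and reliefs together cost at most $\sum_{i\text{ active}}(2+\delta/2)\rho_i\ell_i$.

**Concentrating the relief.** Let $e_b$ be the total price of the reliefs belonging to sponsor $b$. Let $a_{sb}$ be the amount they remove from the heavy facility $s$. Put $\bar\theta_b=1/\kappa$ for a far sponsor and $\bar\theta_b=u_b/\ell_b$ for a near sponsor. Find an optimal vertex $\theta$ of the linear program
$$\min\ \sum_b\Big(e_b+\frac{\lambda'}{\bar\theta_b}\Big)\theta_b\quad\text{subject to}\quad\sum_ba_{sb}\theta_b=\sum_ba_{sb}\ \ (s\text{ heavy}),\qquad0\le\theta_b\le\bar\theta_b .$$
The all-ones vector is feasible. Perform the reliefs of each $b$ scaled by $\theta_b$, and let $\mathcal R=\mathcal G\cup\{b:\theta_b>0\}$.

We check that this gives an assignment to $\mathcal R$.

- The total relief at a heavy $s$ equals the amount of its guests. So there are enough guests for the near sponsors, and the load of $s$ returns to $\ell_s$.
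- A claimed client is not a guest and has only one sponsor. By (7), a fraction of at most 1 of it is moved.
- A far sponsor $b$ receives only clients of $A_b$, hence at most $u_b$ units.
- A near sponsor $b$ receives at most $\theta_b\ell_b\le u_b$ units.

Let $H$ be the number of heavy facilities. At a vertex, at most $H$ variables lie strictly between their bounds. Thus $|\mathcal R\setminus\mathcal G|\le H+\sum_b\theta_b/\bar\theta_b$. Comparing $\theta$ with the all-ones vector gives
$$cost(\mathcal R)+\lambda'|\mathcal R\setminus\mathcal G|\ \le\ \sum_jS_j+\sum_{i\text{ active}}\Big(\big(2+\tfrac\delta2\big)\rho_i+\frac{\lambda}{u_i}\Big)\ell_i+\lambda'H+\lambda\kappa q .$$
By (3), $\lambda/u_i\le\delta^3\rho_i$, so the second sum is at most the total surcharge. The term $\lambda'H$ is at most the total fee. The first three terms therefore add up to at most $\Phi(\mathcal G)$, and (6) bounds the last. □

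### 3.3 Meeting the budget

Assume that $\mathrm{OPT}>0$, and write $\omega=\mathrm{OPT}/k$.

**Lemma 5.** *If $\delta^4\omega\le\lambda\le2\delta^4\omega$, then*
$$cost(\mathcal R)+\lambda'|\mathcal R|\ \le\ \mathrm{OPT}+\lambda'k\Big(1+\ln\frac{2\omega}{\lambda'}+O\big(\delta\ln\tfrac1\delta\big)\Big).$$

*Proof.* Here $kT\le2\delta\,\mathrm{OPT}$. So $W=(2+O(\delta))\mathrm{OPT}$ and $\Phi(\mathcal G)\le\Phi(\emptyset)\le4\,\mathrm{OPT}$. It follows that $64\delta^5\Phi(\mathcal G)=O(\delta)\lambda'k$. Also $K\lambda=(1+O(\delta))\lambda'k$ and $\ln(2\omega/\lambda')=O(\ln\frac1\delta)$. Now add Lemmas 3 and 4. □

Lemma 5 does not yet bound $|\mathcal R|$ well, because $cost(\mathcal R)$ may be far below $\mathrm{OPT}$. In that situation, however, Step 3 makes faster progress.

*Proof of Theorem 1.* Whether $\mathrm{OPT}=0$ is easily decided, and a solution of cost zero found: at each client location, open co-located facilities by decreasing capacity. So assume $\mathrm{OPT}>0$. Then $\mathrm{OPT}$ lies between the least positive distance and $|\mathcal C|$ times the largest distance.

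We try every integer $1/\delta$ from $10$ to $\max\{10,\lceil\alpha^{-2/9}\rceil\}$. For each, we try polynomially many powers of two for $\lambda$, one of which satisfies the hypothesis of Lemma 5. We show that one of these runs reaches cost $(1+\alpha)\mathrm{OPT}$ with at most
$$k\big(\ln(2/\alpha)+O(\alpha^{1/5})\big)+1\tag{8}$$
facilities. The algorithm takes (8) as its budget and returns the cheapest set found within the budget.

For the analysis only, define
$$\mu=\max_{\mathcal X\text{ feasible}}\frac{\mathrm{OPT}-cost(\mathcal X)}{|\mathcal X|}\ge0,\qquad\nu=\max\{\alpha\omega,\ \mu/e\},\qquad a=\nu/\omega\ge\alpha .$$
Let $\varphi=(cost(\mathcal R)-\mathrm{OPT})/k$. While the current set $\mathcal S$ costs more than $\mathrm{OPT}$, (1) shows that an addition in Step 3 saves at least $(cost(\mathcal S)-\mathrm{OPT})/k$, and also at least $\mu$. Hence Step 3 reaches cost $(1+\alpha)\mathrm{OPT}$ after at most
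$$k\ln\frac{\max\{\varphi,\ e\nu\}}{\nu}+1\tag{9}$$
additions. If $\nu=\alpha\omega$, this follows from the first saving alone. If $\nu=\mu/e$, use the first saving until the excess is at most $k\mu$, and the second for $k$ more steps.

Let $a_0$ be a sufficiently small absolute constant.

*Case 1: $a\le a_0$.* Consider the run with $1/\delta=\lceil a^{-2/9}\rceil$ and $\lambda$ as in Lemma 5. Then $\lambda'=\Theta(a^{8/9}\omega)$, and for an absolute constant $C$,
$$|\mathcal R|\ \le\ k\Big(1+\ln\frac{2\omega}{\lambda'}+Ca^{1/5}-\frac{\varphi}{\lambda'}\Big).\tag{10}$$

If $\varphi\ge e\nu$, add (9) and (10), and use $1+\ln y\le y$ with $y=\varphi/\lambda'$. The total is at most $k(\ln(2/a)+Ca^{1/5})+1$.

If $\varphi<e\nu$, then (9) equals $k+1$. The definition of $\mu$ gives $-k\varphi\le\mu|\mathcal R|\le e\nu|\mathcal R|$. Since $e\nu/\lambda'=O(a^{1/9})$, (10) yields $|\mathcal R|\le k(\frac89\ln\frac1a+O(1))$. As $a_0$ is small, the total is at most $k\ln(2/a)+1$.

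The function $\ln(2/a)+Ca^{1/5}$ decreases on $(0,a_0]$, and $a\ge\alpha$. So (8) holds.

*Case 2: $a>a_0$.* Consider the run with $\delta=1/10$. Lemma 5 gives $|\mathcal R|=O(k)$ and $\varphi=O(\omega)$. By (9), the total is at most $C'k$ for an absolute constant $C'$. If $\ln(2/\alpha)\ge C'$, this is within (8). Otherwise $\alpha$ is bounded below by a constant, and the term $O(\alpha^{1/5})$ absorbs $C'$.

Finally, the additive 1 in (8) is absorbed when $k\ge\alpha^{-1/5}$. For smaller $k$ we find an optimal solution by enumeration. □

### 3.4 The matching lower bound

We recall the known argument. For every fixed $\beta\ge1$ and $\eta>0$, it is NP-hard to distinguish the following two kinds of set systems [10, 11]:

- some $k$ sets cover all elements;
- any $\beta k$ sets leave at least a fraction $e^{-\beta}-\eta$ of the elements uncovered.

Let the elements be clients and the sets be facilities of capacity $|\mathcal C|$. Put a client at distance 1 from the sets containing it and at distance 3 from the other sets. All remaining distances are 2.

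In the first case $\mathrm{OPT}=|\mathcal C|$. In the second, any $\beta k$ facilities cost at least $(1+2e^{-\beta}-2\eta)|\mathcal C|$. So unless P = NP, there is no $(1+\alpha,\beta)$-approximation with $\beta<\ln(2/\alpha)$.

## 4 The locality gap of swaps

### 4.1 Analysis of single swaps

We use the following result of Li [20, Theorem 1.2], in the form given in [5, Lemma 7.1].

**Lemma 6 (projection).** *If capacities are uniform, every feasible $\mathcal V$ contains a feasible $\mathcal V'$ with $|\mathcal V'|\le k$ and $cost(\mathcal V')\le cost(\mathcal V)+2\,\mathrm{OPT}$.*

Together with (2), this shows that every feasible $\mathcal V$ with $|\mathcal V|>k$ contains a facility $s$ with
$$cost(\mathcal V-s)\le cost(\mathcal V)+\frac{2\,\mathrm{OPT}}{|\mathcal V|-k}.\tag{11}$$

*Proof of Theorem 2.* Since capacities are uniform, every set $\mathcal S$ of size $m\ge k$ is feasible. Let $\tau=(1+\frac{2k}{m-k+1})\mathrm{OPT}$, and suppose that $cost(\mathcal S)>\tau$.

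By (1), adding some $o\in\mathcal O\setminus\mathcal S$ saves at least $(cost(\mathcal S)-\mathrm{OPT})/k$. Apply (11) to $\mathcal S+o$. The resulting set $\mathcal S'=\mathcal S+o-s$ satisfies
$$cost(\mathcal S')-\tau\le(1-1/k)\,(cost(\mathcal S)-\tau).$$
So $s\ne o$, and this swap improves $\mathcal S$.

If the best swap is always taken, the excess over $\tau$ falls geometrically. Polynomially many swaps therefore give cost at most $\tau+\eta\,\mathrm{OPT}$. Take $m=\lfloor(1+\epsilon)k\rfloor$, so that $m-k+1>\epsilon k$. If $|\mathcal F|\le m$, simply open all facilities. □

One may also run this search with $m=2k$ and then delete greedily using (11), as in [5]. For fixed $\epsilon\in(0,1]$ and $\eta>0$, with small $k$ handled by enumeration, this gives a $(3+2\ln(1/\epsilon)+\eta,\ 1+\epsilon)$-approximation for uniform hard capacities.

### 4.2 Tight instances

Let $\phi\ge0$ be a 1-Lipschitz function on $\mathcal F\cup\mathcal C$. Since $c(i,j)\ge\phi(j)-\phi(i)$, every feasible $\mathcal V$ satisfies
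$$cost(\mathcal V)\ \ge\ \sum_{j\in\mathcal C}\phi(j)-\sum_{i\in\mathcal V}u_i\phi(i).\tag{12}$$
We call the right side the *value* of $\phi$ at $\mathcal V$.

We combine two gadgets, each with its shortest path metric. The first uses large girth, as other lower bounds for local search do (for example [14]). The second is of a type familiar from the uncapacitated problem [2, 7].

**Gadget I.** Let $L\ge2$ be an integer and put $\gamma=1/L$. Take a connected bipartite graph $\Gamma$ of girth greater than $4L$. Its sides are $\mathcal S_1$, with all degrees $D$, and $\mathcal O_1$, with all degrees $D'$. Such graphs exist for all $D,D'\ge2$ [13].

Each vertex is a facility whose capacity equals its degree. Each edge $so$ carries one client, at distance $1-\gamma$ from $s\in\mathcal S_1$ and $\gamma$ from $o\in\mathcal O_1$. Thus $\mathcal S_1$ pays $1-\gamma$ per client and $\mathcal O_1$ pays $\gamma$.

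**Claim 4.** *Let $I\subseteq\mathcal O_1$, $J\subseteq\mathcal S_1$ and $1\le h\le2-\gamma$. Some 1-Lipschitz function $\phi$ on the gadget, with values in $[0,3]$, has value at least*
$$cost(\mathcal S_1)+hD|J|-(1-\gamma)D'|I|-h|I||J|$$
*at $(\mathcal S_1\setminus J)\cup I$.*

*Proof.* By the girth condition, each pair in $I\times J$ is joined by at most one path with at most $2L$ edges. Let $Y$ consist of the first edges of these paths, taken at their ends in $I$. Then $|Y|\le|I||J|$. For a vertex $v$, define
$$\psi(v)=\min\{h,\ \gamma\cdot\mathrm{dist}_{\Gamma-Y}(v,I)\},$$
where $\mathrm{dist}$ counts edges. Then $\psi=0$ on $I$ and $\psi=h$ on $J$. Along an edge outside $Y$, the function $\psi$ changes by at most $\gamma$.

Put $\phi(s)=\psi(s)$ on $\mathcal S_1$ and $\phi(o)=1-\gamma+\psi(o)$ on $\mathcal O_1$. Let $j$ be the client on the edge $so$.

- If $so\notin Y$, put $\phi(j)=1-\gamma+\psi(s)$. This differs from $\phi(s)$ by $1-\gamma$ and from $\phi(o)$ by at most $\gamma$.
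- If $so\in Y$, then $\phi(o)=1-\gamma$, so $|\phi(s)-\phi(o)|\le1$. Put $\phi(j)=\min\{\phi(s)+1-\gamma,\ \phi(o)+\gamma\}$. This meets both Lipschitz conditions, and $\phi(j)\ge1-\gamma\ge1-\gamma+\psi(s)-h$.

Hence $\sum_j\phi(j)\ge cost(\mathcal S_1)+D\sum_{s\in\mathcal S_1}\psi(s)-h|Y|$. Subtracting $D\sum_{s\in\mathcal S_1\setminus J}\psi(s)+(1-\gamma)D'|I|$ gives the claim. □

**Gadget II.** Let $p<q\le U$ be integers and put $r=U/(2(q-p))$. There are $U$ facilities $\mathcal S_2$ and $q$ facilities $\mathcal O_2$, all of capacity $U$. Each pair in $\mathcal S_2\times\mathcal O_2$ has one client, joined to both members by edges of length $r$. Both $\mathcal S_2$ and $\mathcal O_2$ cost $qUr$.

Suppose that $I\subseteq\mathcal O_2$ is opened and $J\subseteq\mathcal S_2$ is closed, with $|I|,|J|\le p$. Let $\phi$ be the distance to the nearest open facility of the gadget. Every client has $\phi\ge r$, and at least $(q-p)|J|$ clients have $\phi\ge3r$. So the value of $\phi$ is at least $cost(\mathcal S_2)+U|J|$.

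*Proof of Theorem 3.* The upper bound follows from Theorem 2.

For the lower bound with uniform capacities, take $D=D'=U$, with $U\ge pL$ and $U>\beta q$. Claim 4 with $h=1$ shows that in Gadget I, whenever $|I|,|J|\le p$, some $\phi$ has value at least
$$cost(\mathcal S_1)+U(|J|-|I|).$$

Let $N=|\mathcal S_1|=|\mathcal O_1|$. Choose integers $z_1\ge1$ and $z_2\ge0$ with $z_2(U-\beta q)=(\beta-1)z_1N$. Take $z_1$ copies of Gadget I and $z_2$ copies of Gadget II. Place them so far apart that the functions $\phi$ above always combine into one 1-Lipschitz function.

Let $\mathcal S$ be the union of all copies of $\mathcal S_1$ and $\mathcal S_2$, and put $k=z_1N+z_2q$. Then $|\mathcal S|=\beta k$. A $p$-swap opens as many facilities as it closes. Summing the values over the gadgets and using (12), we see that no $p$-swap improves $\mathcal S$.

The copies of $\mathcal O_1$ and $\mathcal O_2$ form a feasible set of size $k$. Therefore
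$$\frac{cost(\mathcal S)}{\mathrm{OPT}}\ \ge\ \frac{1-\gamma+\xi}{\gamma+\xi},\qquad\text{where}\quad\xi=\frac{z_2qr}{z_1N}=\frac{\beta-1}{2}\cdot\frac{U}{U-\beta q}\cdot\frac{q}{q-p}.$$
Let $L$, $q$ and $U/q$ tend to infinity. The bound tends to $1+2/(\beta-1)$ if $\beta>1$, and to infinity if $\beta=1$.

For non-uniform capacities and $\beta\le2$, use a single Gadget I with $D\ge2pL$ and with $D'=\beta D$ an integer. Put $k=|\mathcal O_1|$, so that $|\mathcal S_1|=\beta k$. Apply Claim 4 with $h=2-\gamma$ and $|I|=|J|\le p$. The swap changes the cost by at least
$$|I|\big((2-\gamma)D-2(1-\gamma)D-2p\big)=|I|(\gamma D-2p)\ge0 .$$
So $\mathcal S_1$ is locally optimal, while $cost(\mathcal S_1)\ge(L-1)\,\mathrm{OPT}$. □

## 5 Conclusion and future work

As the target factor approaches 1, hard capacities raise the cardinality violation needed in polynomial time by only a vanishing amount. Ordinary swaps are much weaker. Even for uniform capacities they need violation $1+2/\alpha$ to guarantee the factor $1+\alpha$, and no fixed swap size does better than single swaps.

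We have not determined the exact approximation threshold for any fixed $\beta$. It remains open whether $1+2e^{-\beta}+\epsilon$ can be attained with hard capacities, for instance at $\beta=2$ or $\beta=3$. The analogue of Theorem 1 for $k$-means is also left open, since Lemma 2 uses that the surcharge of a facility is the same for all its clients.
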